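# Private Width and Flat Fitting in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The $j$-th outer radius of a point set in $\mathbb R^d$ is the smallest $R$ such that all points lie within distance $R$ of a $j$-dimensional flat. Its special cases include the minimum enclosing ball, the smallest enclosing cylinder and the width. The existing private algorithm for the width takes time exponential in $d$, and its authors ask how many points a private algorithm must omit.

For points in the unit ball we give a polynomial-time $\rho$-zCDP algorithm for every outer radius. It matches the $O(\sqrt{\log n})$ ratio of the non-private semidefinite algorithm, with an additive slack $\xi$, and with constant probability it omits only $O\big((j+1)\sqrt{d\log(d/\xi)/\rho}\big)$ points. For $j\le d/2$ and sufficiently small $\xi$, this count is optimal up to a constant factor. We also determine the count for every $j$ when running time is unrestricted. Under $(\varepsilon,\delta)$-privacy, at the same ratio and for small $\xi$ and $\delta$, it is $(j+1)\sqrt{d-j}/\varepsilon$ up to polylogarithmic factors, including $\log(1/\xi)$. For the width itself, our polynomial-time count exceeds the lower bound by a factor of $\sqrt d$.

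**Keywords and phrases** Differential privacy, computational geometry, width, outer radii, semidefinite programming

## 1 Introduction

A basic question about the shape of a dataset is how close it is to being flat. For $P\subset\mathbb R^d$ and $0\le j<d$, this is measured by the *outer radius*

$$R_j(P)=\min_{F}\ \max_{p\in P}\ \operatorname{dist}(p,F),$$

where $F$ ranges over $j$-flats, that is, affine subspaces of dimension $j$. Thus $R_0$ is the radius of the minimum enclosing ball, $R_1$ is that of the smallest enclosing cylinder, and $2R_{d-1}$ is the width.

One point can change any of these radii drastically, so a private algorithm must be allowed to leave some points uncovered. Hale and Sheffet [12] gave the first such algorithm for the width, by adapting a scheme of Chan [7]. It is purely $\varepsilon$-private and has ratio $1+\gamma$. On a grid of granularity $\tau$, it finds a slab that omits $\tilde O(d^4\log^2(1/\tau)/\varepsilon)$ points, in time that grows like $n^{d+1}$. They leave lower bounds as an open problem. We address both the running time and the lower bounds, for all outer radii.

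**Non-private algorithms**

When $d$ is part of the input, approximating the width within any constant factor is NP-hard [3]. Omitting $\Delta$ points does not remove this obstacle, since every point can be repeated $\Delta+1$ times. Varadarajan, Venkatesh, Ye and Zhang [27], following Nemirovski, Roos and Terlaky [22], approximate every outer radius within $O(\sqrt{\log n})$ by rounding a semidefinite program. We aim for the same ratio.

**The setting: high-dimensional data with exponentially fine precision**

The input is an arbitrary multiset of $n$ points in the unit ball. A *$(\lambda,\xi,\Delta)$-approximation* of $R_j(P)$ is a $j$-flat $F$ together with a number $\tilde R$ such that

$$\tilde R\le\lambda\,(R_j(P)+\xi),\qquad \operatorname{dist}(p,F)\le\tilde R\ \text{ for all but at most }\Delta\text{ points of }P.$$

The slack $\xi$ takes the place of the grid in [12]. It may be exponentially small, so our bounds should depend on it only through $\log(1/\xi)$. Running times are in the real-arithmetic model, with eigendecomposition, scalar root-finding and noise sampling as primitives.

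**Our contribution**

Our first result uses zero-concentrated differential privacy (zCDP), which implies $(\varepsilon,\delta)$-privacy.

▶ **Theorem 1.** *Fix $0\le j<d$, $\rho\in(0,1]$ and $\xi,\beta\in(0,\frac12]$. There is a $\rho$-zCDP algorithm, running in time $\operatorname{poly}(n,d,\log\frac1\xi,\log\frac1\beta)$, that on any $n$ points in the unit ball returns with probability at least $1-\beta$ a $(\lambda,\xi,\Delta)$-approximation of $R_j$ with*

$$\lambda=O\Big(\sqrt{\log(n/\beta)}\Big),\qquad \Delta=O\left((j+1)\sqrt{\frac{d\log(d/\xi)}{\rho}}\,\log\frac1\beta\right).$$

To our knowledge this is the first private approximation of the width whose running time is polynomial in $d$ and $\log(1/\xi)$. For constant $\beta$ it omits $O(d^{3/2}\sqrt{\log(d/\xi)/\rho})$ points.

On a grid, a nonzero width is at least $(\tau/(d+1))^{d+1}$ [12, Section 2.2.1]. So for full-dimensional grid data we get a purely multiplicative guarantee with $\Delta=O(d^2\sqrt{\log(d/\tau)/\rho})$. The algorithm of [12] remains stronger in its privacy notion and in its ratio.

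The next theorem applies to all algorithms, efficient or not.

▶ **Theorem 2.** *Let $0\le j<d$, $\lambda\ge1$ and $0<\xi\le(160\lambda^2\sqrt d)^{-2}$, and let $\Delta\ge0$ be an integer. Suppose an algorithm returns a $(\lambda,\xi,\Delta)$-approximation of $R_j$ with probability at least $0.999$ on every input of at most $1000(j+1)(\Delta+1)$ points in the unit ball.*

1. *If it is $\rho$-zCDP with $\rho\le1$, then $\Delta=\Omega\big((j+1)\sqrt{(d-j)\log(1/\xi)/\rho}\big)$.*
2. *If it is $(\varepsilon,\delta)$-DP with $\varepsilon\le1$ and $\delta\le\varepsilon/(2\sqrt d)$, then $\Delta=\Omega\big((j+1)\sqrt{d-j}/(\lambda\varepsilon)\big)$.*

For $j\le d/2$, constant $\beta$ and $\xi$ in this range, Theorem 1 is therefore optimal in $j$, $d$, $\xi$ and $\rho$ simultaneously. For larger $j$ the lower bound has $\sqrt{d-j}$ in place of $\sqrt d$, and this is the correct dependence.

▶ **Theorem 3.** *Fix $0\le j<d$, $\varepsilon\in(0,1]$ and $\delta,\xi,\beta\in(0,\frac12]$. There is an exponential-time $(\varepsilon,\delta)$-DP algorithm that on any $n$ points in the unit ball returns with probability at least $1-\beta$ a $(\lambda,\xi,\Delta)$-approximation of $R_j$ with*

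$$\lambda=O\Big(\sqrt{\log(n/\beta)}\Big),\qquad \Delta=\frac{(j+1)\sqrt{d-j}}{\varepsilon}\cdot\log\frac d\xi\cdot\operatorname{polylog}\frac n{\beta\delta}.$$

Up to logarithms, the cost of privacy thus starts at $\sqrt d$ for balls and cylinders, peaks at $d^{3/2}$ near $j=2d/3$, and falls back to $d$ for the width.

Theorem 1 solves the semidefinite program by noisy mirror descent. Each step adds noise in the coordinates defined by the current solution, so the noise shrinks as the fit improves. Theorem 3 never releases a solution of the program. It draws a subset of the data whose solution is stable, and releases only about $d-j$ Gaussian samples from that solution.

**Organization.** Section 2 gives background and the relaxation. Sections 3, 4 and 5 prove Theorems 1, 3 and 2, respectively. Section 6 lists open problems, and Appendix A analyzes the rounding.

**Related Work.** The case $j=0$ is well studied [23, 20], and a lower bound of the form $\sqrt d/\lambda$ for the related averaging problem appears in [24]. Gao and Sheffet [11] approximate extent measures of Tukey regions in low dimension. Mahpud, Omer and Sheffet [19] approximate the John ellipsoid under a goodness assumption on the input. Efficient private LP solvers [14, 10] also drop constraints, but they solve convex problems.

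Private PCA [9] has error additive in the scale of the data. Tsfadia [26] studies subspace estimation under a promised singular-value gap, and proves a lower bound of the form $j\sqrt d/\lambda$ for that task.

We borrow several techniques:

- Private mirror descent is from [25], and adding noise after adaptive whitening is from [13].
- Our regularizer adds the log-determinant [17] to the matrix entropy used in online PCA [29].
- The privacy of Gaussian samples was used in [2, 1], and stabilization by a convex potential in [16].
- The lower bounds combine a new geometric reduction with packing [4] and fingerprinting [5], the latter in its score-function form [6].

## 2 Preliminaries

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the operator, Frobenius and trace norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We write $\Pi_W$ for the orthogonal projection onto a subspace $W$.

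### 2.1 Differential Privacy

Datasets of the same public size $n$ are *neighbors* if one is obtained from the other by replacing a point. An algorithm is $(\varepsilon,\delta)$-DP if its output laws $\mu,\mu'$ on any two neighbors satisfy $\mu(E)\le e^\varepsilon\mu'(E)+\delta$ for every event $E$. It is $\rho$-zCDP if their Rényi divergence of every order $\alpha>1$ is at most $\alpha\rho$.

▶ **Fact 4** ([4]). *The parameter $\rho$ adds up under adaptive composition. Adding $N(0,\sigma^2I)$ to a query of Euclidean sensitivity $s$ is $\frac{s^2}{2\sigma^2}$-zCDP. An $\varepsilon$-DP algorithm is $\frac{\varepsilon^2}2$-zCDP. A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP, and its output laws on datasets differing in $m$ points have KL divergence at most $m^2\rho$.*

▶ **Fact 5** (Sparse Vector Technique, SVT [8]). *Given $Q$ queries of sensitivity 1 and a target $m$, there is an $\varepsilon$-DP algorithm that scans them in order and, with probability at least $1-\beta$, satisfies the following. It halts no later than the first query of value at most $m$, and the query on which it halts has value at most $m+O(\log(2Q/\beta)/\varepsilon)$.*

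We also use standard Gaussian estimates.

▶ **Fact 6.**

1. *([28]) A $D\times D$ matrix $Z$ of independent $N(0,1)$ entries satisfies $\mathbb E\|Z\|^2\le5D$ and $\Pr[\|Z\|>2\sqrt D+u]\le e^{-u^2/2}$.*
2. *([18]) If $z\sim N(0,\Sigma)$, then $\big|\|z\|^2-\operatorname{tr}\Sigma\big|\le2\|\Sigma\|_F\sqrt u+2\|\Sigma\|u$ with probability at least $1-2e^{-u}$.*
3. *([15]) Let $\|\Sigma\|\le1$, $u\ge1$ and $\kappa\in(0,1)$. The empirical second moment of at least $C(\operatorname{tr}\Sigma+u)/\kappa^2$ samples from $N(0,\Sigma)$ is within $\kappa$ of $\Sigma$ in operator norm with probability at least $1-e^{-u}$, where $C$ is absolute.*

### 2.2 The Semidefinite Relaxation

Throughout, let

$$D=d+1,\qquad k=j+1,\qquad r=d-j=D-k,\qquad B=\ln(D/\xi)\ge1 .$$

Lift each point to $a_p=(p,1)/\sqrt2\in\mathbb R^D$, so that $0<\|a_p\|\le1$. A $j$-flat lifts to a $k$-dimensional subspace, which we describe by the rank-$r$ projection onto its orthogonal complement. As in [27], we relax these projections to

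$$\mathcal K=\{X:\ 0\preceq X\preceq I,\ \operatorname{tr}X=r\}.$$

Define

$$\operatorname{out}(X,\theta)=|\{p\in P: a_p^\top Xa_p>\theta\}|,\qquad \theta^*=R_j(P)^2+\xi^2 .$$

The query $\operatorname{out}(X,\theta)$ has sensitivity 1. Our guesses for $\theta^*$ come from the set $\Theta=\{2^i\xi^2: i\ge0,\ 2^i\xi^2\le5\}$, which has size $O(B)$. Since $\xi^2\le\theta^*\le\frac54$, this set meets both $[\theta^*,2\theta^*)$ and $[2\theta^*,4\theta^*)$.

▶ **Lemma 7.** *There is $X^*\in\mathcal K$ such that $a_p^\top X^*a_p\le\theta^*$ for all $p\in P$, and $-\ln\det X^*+k\ln D\le3kB$.*

**Proof.** Let $F$ be an optimal flat, and let $\Pi$ project onto the orthogonal complement of the span of $F\times\{1\}$. Then $\Pi$ has rank $r$, and $a_p^\top\Pi a_p\le R_j(P)^2$. Take

$$X^*=(1-\xi^2)\Pi+\xi^2\tfrac rD I .$$

It lies in $\mathcal K$ and satisfies the first claim. It has $k$ eigenvalues $\xi^2r/D$ and $r$ eigenvalues $1-\xi^2k/D$. Hence $-\ln\det X^*\le k\ln(D/\xi^2)+k$, which gives the second claim. ◀

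The rounding in [27] reads the matrix $X$. In Section 4 that matrix must stay hidden, so we need a version that sees only samples. It is proved in Appendix A.

▶ **Lemma 8.** *There are an absolute constant $C_0$ and a polynomial-time procedure* Round *with the following property. Let $X\in\mathcal K$ and $\beta\le\frac12$. Given only $O\big((r+\log\frac n\beta)\log\frac1\beta\big)$ independent samples from $N(0,X)$,* Round *returns a $j$-flat $F$. For any fixed set of $n$ points in the unit ball, with probability at least $1-\beta$ all of them satisfy*

$$\operatorname{dist}(p,F)^2\le C_0\ln(n/\beta)\;a_p^\top Xa_p .$$

### 2.3 Baseline

A $j$-flat has $kr$ degrees of freedom. The exponential mechanism over a $\xi$-net of flats, combined with a search for the radius, gives a constant ratio with $\Delta=O(krB/\varepsilon)$. Its running time is exponential in $krB$. For the width this count is already linear in $d$, and the difficulty is efficiency. For flats of intermediate dimension the count is of order $d^2$, and both of our algorithms reduce it to order $d^{3/2}$.

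## 3 A Polynomial-Time Private Algorithm

The algorithm keeps a public matrix $X\in\mathcal K$. In each round it takes the $m$ points that $X$ fits worst, maps them by $X^{1/2}$, normalizes them, and releases their noisy second moment. The next iterate is computed from the accumulated releases. No guess of the radius is needed until the end.

We use the regularizer

$$\Phi(X)=-\ln\det X+\operatorname{tr}\big[(I-X)\ln(I-X)\big].$$

Its first term lets eigenvalues become exponentially small at logarithmic cost. Its second term makes the effect of the noise scale with $\operatorname{tr}(I-X)=k$ instead of $D$. For symmetric $M$, let

$$\Psi(M)=\min_{X\in\mathcal K}\ \{\Phi(X)+\langle M,X\rangle\},$$

and let $X(M)$ be the unique minimizer.

The matrix $X(M)$ has the same eigenvectors as $M$. If $M$ has eigenvalues $y_i$, then the eigenvalues $x_i$ of $X(M)$ solve $1/x_i+\ln(1-x_i)=y_i+c$, with the scalar $c$ chosen so that $\sum_ix_i=r$. The left side is a decreasing bijection from $(0,1)$ to $\mathbb R$. In particular $0\prec X(M)\prec I$.

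▶ **Lemma 9.** *Let $X=X(M)$, and let $L$ be symmetric with $\|L\|\le\frac14$. Then*

$$\Psi\big(M+X^{-1/2}LX^{-1/2}\big)\ \ge\ \Psi(M)+\operatorname{tr}L-6k\|L\|^2 .$$

**Proof.** Fix a positive definite $X'\in\mathcal K$, and put $Z=X^{-1/2}X'X^{-1/2}$. The matrix $\nabla\Phi(X)+M$ is a multiple of $I$, and $\operatorname{tr}X'=\operatorname{tr}X$. Therefore

$$\Phi(X')+\langle M,X'\rangle-\Psi(M)=b_1+b_2,$$

where

$$b_1=\operatorname{tr}Z-D-\ln\det Z,\qquad b_2=\operatorname{tr}\big[(I-X')(\ln(I-X')-\ln(I-X))\big].$$

Both $I-X$ and $I-X'$ have trace $k$, so the quantum Pinsker inequality [31] gives $b_2\ge\|X'-X\|_1^2/(2k)$. It suffices to show that

$$\langle L,Z-I\rangle+b_1+b_2\ge-6k\|L\|^2 .$$

Let $Q$ project onto the eigenvectors of $X$ with eigenvalue at least $\frac12$. Since $\operatorname{tr}(I-X)=k$, the rank of $I-Q$ is at most $2k$. Split $L=L_1+L_2$ with $L_2=QLQ$. Then

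$$\|L_1\|\le\tfrac12,\qquad \|L_1\|_F^2\le2\|(I-Q)L\|_F^2\le4k\|L\|^2,\qquad \|X^{-1/2}L_2X^{-1/2}\|\le2\|L\| .$$

We charge $L_1$ to $b_1$. Over all $Z\succ0$, the expression $\langle L_1,Z-I\rangle+b_1$ is minimized at $Z=(I+L_1)^{-1}$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, we get

$$\langle L_1,Z-I\rangle+b_1\ \ge\ \ln\det(I+L_1)-\operatorname{tr}L_1\ \ge\ -4k\|L\|^2 .$$

We charge $L_2$ to $b_2$. With $y=\|X'-X\|_1$,

$$\langle L_2,Z-I\rangle+b_2\ \ge\ -2\|L\|y+\frac{y^2}{2k}\ \ge\ -2k\|L\|^2 .$$

Adding the last two inequalities completes the proof. ◀

---

**Algorithm 1** Private Flat Fitting.

**Input:** Dataset $P$, flat dimension $j$, parameters $\rho,\xi,\beta$.

1. Set $\ell=\lceil\log_2(3/\beta)\rceil$, $T=\lceil5000k^2B^2\rceil$, $m=\lceil400k\sqrt{\ell DB/\rho}\rceil$, $\sigma^2=2\ell T/\rho$ and $\eta=96kB/(mT)$. If $n\le m$, return any flat with $\tilde R=0$.
2. Perform $\ell$ independent runs. Each starts from $M_0=0$ and does the following for $t=0,\dots,T-1$:
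   - Set $X_t=X(M_t)$.
   - Let $S_t$ be the $m$ points with the largest $a_p^\top X_ta_p$, breaking ties by index, and set
   $$C_t=\sum_{p\in S_t}\frac{X_t^{1/2}a_pa_p^\top X_t^{1/2}}{a_p^\top X_ta_p}.$$
   - Draw $G_t=\sigma(Z_t+Z_t^\top)/2$, where $Z_t$ has independent $N(0,1)$ entries.
   - Set $L_t=\eta(C_t+G_t)$ and $M_{t+1}=M_t+X_t^{-1/2}L_tX_t^{-1/2}$.
3. Run SVT, with privacy parameter $\sqrt\rho$, target $m$ and failure probability $\beta/3$, on the queries $\operatorname{out}(X,\theta)$. Scan $\theta\in\Theta$ in increasing order, and for each $\theta$ scan all $\ell T$ iterates $X$. Let $(X,\theta)$ be the halting pair, or the last pair if there is none.
4. Apply Round, with failure probability $\beta/3$, to fresh samples from $N(0,X)$. Return its flat and $\tilde R=\sqrt{C_0\theta\ln(3n/\beta)}$.

---

**Proof of Theorem 1.**

**Privacy.** Given the earlier releases, $X_t$ is fixed. Replacing one point exchanges at most one summand of $C_t$. Each summand is a rank-one projection, so $C_t$ has Frobenius sensitivity at most $\sqrt2$.

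The matrix $G_t/\sigma$ is a standard Gaussian in the space of symmetric matrices. By Fact 4, Step 2 is $\ell T/\sigma^2=\rho/2$-zCDP. Step 3 costs another $\rho/2$, and Step 4 is post-processing.

**Utility.** Call an iterate *good* if $\operatorname{out}(X_t,2\theta^*)<m$. We show that each run contains a good iterate with probability at least $\frac12$. The parameters satisfy

$$\eta m\le\frac1{48k},\qquad 60k\eta\sigma^2D\le\frac m8,\qquad \eta^2\sigma^2D\le\frac1{25000k^2B}.\tag{1}$$

By the last inequality, $\|\eta G_t\|>\frac18$ implies $\|Z_t\|>19k\sqrt{BD}$. By Fact 6(1), this happens in some round with probability at most $Te^{-144k^2BD}\le\frac14$.

For the analysis, replace $G_t$ by $0$ whenever $\|\eta G_t\|>\frac18$. The modified noise still has mean zero, by symmetry. It satisfies $\mathbb E\|G_t\|^2\le5\sigma^2D$, and now $\|L_t\|\le\frac14$ always.

With $X^*$ from Lemma 7, define the potential

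$$U_t=\Phi(X^*)+\langle M_t,X^*\rangle-\Psi(M_t)\ \ge\ 0 .$$

On $\mathcal K$, the entropy term of $\Phi$ lies in $[-k\ln D,0]$ and $-\ln\det X\ge0$. Hence $U_0\le-\ln\det X^*+k\ln D\le3kB$. Lemma 9 gives

$$U_{t+1}-U_t\le\big\langle L_t,\ X_t^{-1/2}X^*X_t^{-1/2}-I\big\rangle+6k\|L_t\|^2 .$$

If $X_t$ is not good, then every $p\in S_t$ has $a_p^\top X_ta_p>2\theta^*$. Thus

$$\big\langle C_t,\ X_t^{-1/2}X^*X_t^{-1/2}-I\big\rangle=\sum_{p\in S_t}\left(\frac{a_p^\top X^*a_p}{a_p^\top X_ta_p}-1\right)\le-\frac m2 .$$

In that case, using $\|C_t\|\le m$ and (1),

$$\mathbb E[U_{t+1}-U_t\mid M_0,\dots,M_t]\ \le\ -\frac{\eta m}2+12k\eta^2(m^2+5\sigma^2D)\ \le\ -\frac{\eta m}8=-\frac{12kB}T .$$

Let $t^*$ be the index of the first good iterate, or $T$ if there is none. All variables in the modified run are bounded, so summing up to $t^*$ gives

$$0\le\mathbb EU_{t^*}\le3kB-\frac{12kB}T\,\mathbb Et^* .$$

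Hence $\mathbb Et^*\le T/4$, and $\Pr[t^*=T]\le\frac14$. The true run differs from the modified one with probability at most $\frac14$, so it contains a good iterate with probability at least $\frac12$.

With probability at least $1-\beta$, some run contains a good iterate and both SVT and Round succeed. Since $\Theta$ meets $[2\theta^*,4\theta^*)$, SVT then halts with $\theta<4\theta^*$ and

$$\operatorname{out}(X,\theta)\le m+O\big(\log(\ell T|\Theta|/\beta)/\sqrt\rho\big).$$

This is within the stated bound on $\Delta$. By Lemma 8, all the other points lie within $\tilde R$ of the flat. Finally, $\tilde R=O(\sqrt{\log(n/\beta)})\,(R_j(P)+\xi)$.

**Runtime.** There are $\ell T=O(k^2B^2\log\frac1\beta)$ rounds. Each uses one eigendecomposition, the scalar equations for $X(M_t)$, and $O(nd^2+d^3+n\log n)$ further operations. Steps 3 and 4 also take polynomial time. ◀

## 4 Flats of Small Codimension

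Algorithm 1 pays a factor of $\sqrt d$ for publishing a $D\times D$ matrix. Yet Round needs only about $r$ samples. We now find a hidden solution that is stable enough for that many samples to be private.

Fix a guess $\theta$ and a parameter $K$. For a subset $A$ of the data, define

$$h_p(X)=\max\{0,\ a_p^\top Xa_p/\theta-1\},\qquad f_A(X)=K\ln\det X-\sum_{p\in A}h_p(X).$$

Let $X_A$ be the unique maximizer of $f_A$ on $\mathcal K$, and let $V(A)=f_A(X_A)\le0$. Adding a point can only decrease $V$. The next lemma shows that a point which decreases $V$ only a little also barely moves the maximizer.

▶ **Lemma 10.** *Let $L\ge1$ and $K\ge64L$. If $V(A)-V(A\cup\{p\})\le L$, then $E=X_A^{-1/2}X_{A\cup\{p\}}X_A^{-1/2}-I$ satisfies $\|E\|_F\le16L/K$.*

**Proof.** Write $X=X_A$, $X'=X_{A\cup\{p\}}$ and $b=\operatorname{tr}E-\ln\det(I+E)$.

Replace $\ln\det$ in $f_A$ by its tangent at $X$. The resulting concave function has the same directional derivatives at $X$ as $f_A$, so it too is maximized at $X$. This gives $f_A(X)-f_A(X')\ge Kb$. Hence

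$$Kb+h_p(X')\le V(A)-V(A\cup\{p\})\le L .$$

In particular $b\le\frac1{64}$, which forces $\|E\|\le\frac12$ and then $b\ge\|E\|_F^2/4$. It also follows that

$$a_p^\top Xa_p\le2a_p^\top X'a_p\le2(1+L)\theta\le4L\theta .$$

The optimality of $X'$ gives $f_A(X)-f_A(X')\le h_p(X)-h_p(X')$. Therefore

$$\frac K4\|E\|_F^2\ \le\ h_p(X)-h_p(X')\ \le\ \|E\|\,\frac{a_p^\top Xa_p}\theta\ \le\ 4L\|E\|_F .\qquad◀$$

We draw $A$ so that it is very unlikely to contain any given point that causes a large decrease.

---

**Algorithm 2** Private Samples from a Hidden Solution.

**Input:** Dataset $P$, guess $\theta$, rate $q\le\frac14$, parameter $L\ge1$, number of samples $N$.

1. Set $K=64L^{3/2}\sqrt{N+L}$.
2. Draw $A\subseteq P$, treating repeated points as distinct, with probability proportional to $q^{|A|}(1-q)^{|P|-|A|}e^{V(A)}$.
3. Return $N$ independent samples from $N(0,X_A)$.

---

▶ **Lemma 11.** *Algorithm 2 is $(6q,e^{-L})$-DP. If $\theta\ge\theta^*$ and $n\ge2$, then with probability at least $1-\beta$,*

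$$\operatorname{out}(X_A,6\theta)\le\Delta_0,\qquad\text{where }\ \Delta_0=O\big((KkB+D\log^2n+\log(1/\beta))/q\big).$$

**Proof.**

**Privacy.** Let $\Gamma_A$ be the law of the samples given $A$. Suppose that $V(A)-V(A\cup\{p\})\le L$, and set $\alpha=1+2L$. Every eigenvalue $x$ of the matrix $E$ in Lemma 10 satisfies $(\alpha-1)|x|\le\frac12$. The order-$\alpha$ Rényi divergence of $N(0,1+x)$ from $N(0,1)$ is then

$$-\frac{\ln(1+x)}2-\frac{\ln(1-(\alpha-1)x)}{2(\alpha-1)}\ \le\ \frac{\alpha x^2}2 .$$

So the divergence of $\Gamma_{A\cup\{p\}}$ from $\Gamma_A$ is at most $N\alpha\|E\|_F^2/2\le\frac12$.

A divergence of at most $c$ implies $\Gamma_{A\cup\{p\}}(\mathcal E)\le e^{c+L/(\alpha-1)}\Gamma_A(\mathcal E)+e^{-L}$ for every event $\mathcal E$ [21]. It follows that

$$e^{V(A\cup\{p\})-V(A)}\,\Gamma_{A\cup\{p\}}(\mathcal E)\ \le\ e\,\Gamma_A(\mathcal E)+e^{-L}.\tag2$$

When the decrease in $V$ exceeds $L$, inequality (2) is immediate. So it holds for every $A$.

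Let $\mu$ and $\mu^+$ be the output laws on a dataset $S$ and on $S\cup\{p\}$. With $A$ drawn as in Step 2 on $S$,

$$\mu^+(\mathcal E)=\frac{(1-q)\mu(\mathcal E)+q\,\mathbb E_A\big[e^{V(A\cup\{p\})-V(A)}\Gamma_{A\cup\{p\}}(\mathcal E)\big]}{1-q+q\,\mathbb E_A\big[e^{V(A\cup\{p\})-V(A)}\big]} .$$

The denominator lies in $[1-q,1]$. Together with (2), this gives

$$\mu(\mathcal E)\le e^{2q}\mu^+(\mathcal E),\qquad \mu^+(\mathcal E)\le e^{4q}\mu(\mathcal E)+e^{-L}.$$

A replacement is a deletion followed by an insertion, so the algorithm is $(6q,e^{-L})$-DP.

**Utility.** If $\theta\ge\theta^*$, Lemma 7 gives $-3KkB\le V(A)\le0$ for every $A$. This has two consequences:

- At most $3KkB$ points of $A$ have $a_p^\top X_Aa_p>2\theta$, because each such point has $h_p(X_A)>1$.
- The law of $A$ is at most $e^{3KkB}$ times the law of an independent rate-$q$ sample of $P$.

By the Johnson–Lindenstrauss lemma [28], there is $s=O(\log n)$ such that every $X\succeq0$ has a sketch $Y\in\mathbb R^{D\times s}$ with

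$$\tfrac12a_p^\top Xa_p\le\|Y^\top a_p\|^2\le\tfrac32a_p^\top Xa_p\qquad\text{for all }p\in P.$$

Let $P_Y=\{p:\|Y^\top a_p\|^2>3\theta\}$. This set contains every point with $a_p^\top Xa_p>6\theta$, and only points with $a_p^\top Xa_p>2\theta$.

The sets $P_Y$ are determined by the signs of $n$ quadratic polynomials in $Ds$ variables, so there are $n^{O(Ds)}$ of them [30]. By a Chernoff bound, a union bound and the second consequence above, the probability that some $P_Y$ of size at least $\Delta_0$ has fewer than $q\Delta_0/2$ points in $A$ is at most

$$e^{3KkB}\,n^{O(Ds)}\,e^{-q\Delta_0/8}.$$

Choose the constant in $\Delta_0$ so that this is at most $\beta$ and $q\Delta_0/2>3KkB$. Outside this event, the first consequence shows that the sketch of $X_A$ has $|P_Y|<\Delta_0$. ◀

**Proof of Theorem 3.** If $j\le d/2$, apply Theorem 1 with $\rho=\varepsilon^2/(16\ln(1/\delta))$, and use Fact 4. So assume $j>d/2$, which gives $D\le2k$. We may also assume $n\ge\max\{2,B\}$, since otherwise all points may be omitted.

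Let $J=\lceil\log_2(|\Theta|+1)\rceil=O(\log n)$. We run a binary search on $\Theta$, using at most $J$ tests. A test of $\theta$ has three steps, each with failure probability $\beta'=\beta/(3J)$:

1. Run Algorithm 2 with $q=\varepsilon/(12J)$, $L=1+\ln(J/\delta)$, and the number $N$ of samples required by Lemma 8.
2. Apply Round to get a flat $F$, and set $\tilde R=\sqrt{6C_0\theta\ln(n/\beta')}$.
3. Count the points farther than $\tilde R$ from $F$, and add Laplace noise of scale $2J/\varepsilon$. Pass if the result is at most $\Delta_0+(2J/\varepsilon)\ln(1/\beta')$.

The search moves down after a pass and up after a failure. It returns the pair $(F,\tilde R)$ of the smallest guess that passed, or an arbitrary pair if none did. By basic composition, the whole procedure is $(\varepsilon,\delta)$-DP.

With probability at least $1-\beta$, every tested $\theta\ge\theta^*$ passes, and every passing pair omits at most $\Delta_0+(4J/\varepsilon)\ln(1/\beta')$ points. The search then ends at a passing guess that is either the first element of $\Theta$ or the successor of a failed guess. Either way $\theta\le2\theta^*$, which gives the stated $\lambda$.

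Finally, $K=\sqrt r\cdot\operatorname{polylog}(n/(\beta\delta))$, which gives the stated $\Delta$. The running time is dominated by enumerating the subsets $A$. ◀

## 5 Lower Bounds

We embed $g=\max\{j,1\}$ independent estimation problems, each of dimension $r$, into one instance. A steep flat could cover many of these problems without solving them. We prevent this by adding public guard points.

Fix an algorithm as in Theorem 2, and write $\mathbb R^d=\mathbb R^j\times\mathbb R^r$. Set

$$m=\lfloor1000\Delta/g\rfloor+1,\qquad \zeta=\frac1{8\lambda\sqrt d},$$

and let $\nu\in[\xi,\zeta]$. Consider secrets $\mu_1,\dots,\mu_g\in\mathbb R^r$ and samples $x_{i,1},\dots,x_{i,m}$ with $\|\mu_i\|\le\zeta$ and $\|x_{i,l}-\mu_i\|\le\nu$. The dataset consists of:

- the points $(e_i/2,\ x_{i,l})$, where the points with the same $i$ form *group $i$*;
- $\Delta+1$ copies of each *guard* $(\pm he_i,\ 0)$, for $i\le j$, where $h=\nu/(2\zeta)$.

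For $j=0$ the first component is absent and there are no guards. The dataset lies in the unit ball and has at most $1000(j+1)(\Delta+1)$ points.

From the output flat $F$, define $\hat\mu_i$ as the minimizer of $x\mapsto\operatorname{dist}((e_i/2,x),F)$, taking the one of least norm in case of ties.

▶ **Lemma 12.** *For any distribution of such secrets and samples, there is an index $i$ with $\Pr[\|\hat\mu_i-\mu_i\|>9\lambda\nu]\le0.002$.*

**Proof.** Every point is within $\nu$ of the graph of $u\mapsto2\sum_iu_i\mu_i$, or of the point $\mu_1$ when $j=0$. So $R_j(P)\le\nu$. A successful output therefore has $\tilde R\le2\lambda\nu$, and it covers all the guards.

Let $\Lambda$ be the linear subspace parallel to $F$, and let $U=\mathbb R^j\times\{0\}$. Subtracting opposite guards gives

$$\operatorname{dist}((e_i,0),\Lambda)\le\frac{2\lambda\nu}h=\frac1{2\sqrt d}.$$

Thus every unit vector of $U$ is within $\frac12$ of $\Lambda$. The two subspaces have the same dimension, so $\|\Pi_\Lambda-\Pi_U\|\le\frac12$. Hence $\operatorname{dist}(v,\Lambda)\ge\|v\|/2$ for all $v\in U^\perp$.

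Suppose that a point $(e_i/2,x_{i,l})$ is covered. Then both it and $(e_i/2,\hat\mu_i)$ are within $2\lambda\nu$ of $F$. Their difference lies in $U^\perp$ and is within $4\lambda\nu$ of $\Lambda$, so its norm is at most $8\lambda\nu$. This gives $\|\hat\mu_i-\mu_i\|\le9\lambda\nu$.

At most $\Delta/m<g/1000$ groups are entirely uncovered. Adding the algorithm's failure probability and averaging over $i$ proves the lemma. ◀

**Proof of Theorem 2.** If $m\ge2$, then $\Delta\ge g(m-1)/1000\ge(j+1)m/4000$. It remains to bound $m$ from below.

**Part 1.** Take $\nu=\xi$ and $x_{i,l}=\mu_i$. Draw the secrets independently and uniformly from a maximal $20\lambda\xi$-separated subset of the ball of radius $\zeta$. By a volume bound, its size $N$ satisfies

$$N\ge\Big(\frac{\zeta}{20\lambda\xi}\Big)^r\ge\xi^{-r/2}\ge160 .$$

By Lemma 12, some $\mu_i$ can be recovered exactly from the output with probability at least $0.998$. Changing $\mu_i$ changes $m$ points, so by Fact 4 its mutual information with the output is at most $m^2\rho$. Fano's inequality gives

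$$m^2\rho\ \ge\ 0.998\ln N-\ln2\ \ge\ 0.4\,r\ln(1/\xi)\ \ge\ 4 .$$

Hence $m\ge2$ and $m=\Omega(\sqrt{r\log(1/\xi)/\rho})$.

**Part 2.** If $m=1$, then in the instance above privacy limits the probability of recovering $\mu_i$ to $e^\varepsilon/N+\delta<0.998$. So again $m\ge2$.

Consider the density $w(u)=\cos^2(\pi u/2)$ on $[-1,1]$, and let $\phi=-w'/w$, applied coordinatewise to vectors. Under this density,

$$\mathbb E\phi(u)=0,\qquad\mathbb E[u\phi(u)]=1,\qquad\mathbb E\phi(u)^2=\pi^2 .$$

Set $s=100\lambda$ and $\nu=\zeta/s\ge\xi$, and measure lengths in $\mathbb R^r$ in units of $\nu/\sqrt r$. In these units, let $\mu_i=su_i$ and $x_{i,l}=\mu_i+z_{i,l}$, where all coordinates of all the $u_i$ and $z_{i,l}$ are independent with density $w$. This meets the norm requirements of the construction.

Fix the index $i$ from Lemma 12 and drop it from the notation. Let $y$ be $\hat\mu$ clipped to $[-s,s]^r$. Then

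$$\mathbb E\|y-\mu\|^2\le81\lambda^2r+0.002\cdot4s^2r=0.0161\,s^2r .$$

The joint density of $\mu$ and its samples is continuously differentiable and compactly supported in $\mu$. So its gradient in $\mu$ integrates to zero over $\mu$. Since $y$ depends on $\mu$ only through the samples, it follows that

$$\sum_{l=1}^m\mathbb E\langle y,\phi(z_l)\rangle=\frac{\mathbb E\langle y,\phi(u)\rangle}s=r+\frac{\mathbb E\langle y-\mu,\phi(u)\rangle}s\ \ge\ r-\pi\sqrt{0.0161}\,r\ \ge\ \frac r2.\tag3$$

We now bound each summand by privacy. Let $y'$ be the estimate obtained when $x_l$ is replaced by a fresh sample. Put $W=\langle y,\phi(z_l)\rangle$ and $W'=\langle y',\phi(z_l)\rangle$. The vector $y'$ is independent of $z_l$, so $\mathbb EW'=0$ and $\mathbb E|W'|\le\pi s\sqrt r$.

Condition on all secrets and samples. Then $W$ and $W'$ are $(\varepsilon,\delta)$-indistinguishable, and both are bounded in absolute value by $s\sqrt r\,\|\phi(z_l)\|$. Apply the privacy inequality to their positive and negative parts, and remove the conditioning. This gives

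$$\mathbb EW\ \le\ \mathbb EW'+2\varepsilon\,\mathbb E|W'|+2\delta s\sqrt r\;\mathbb E\|\phi(z_l)\|\ \le\ 2\pi\varepsilon s\sqrt r+2\pi\delta sr\ \le\ 3\pi\varepsilon s\sqrt r .$$

Together with (3), we obtain $m=\Omega(\sqrt r/(\lambda\varepsilon))$. ◀

## 6 Open Problems

The main remaining gap is computational. For the width, ignoring logarithms, we omit $d^{3/2}$ points in polynomial time, whereas $d$ suffice in exponential time. Can the count in Theorem 3 be achieved efficiently when $j$ is close to $d$?

Second, our dependence on $\xi$ is tight under zCDP for $j\le d/2$, but our $(\varepsilon,\delta)$ lower bound does not grow as $\xi$ shrinks. How weak can this dependence be made while keeping the factor $(j+1)\sqrt{d-j}$?

Finally, both of our algorithms rely on Gaussian randomness. We do not know the best count achievable in polynomial time under the pure privacy of [12].

## A Rounding from Gaussian Samples

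**Proof of Lemma 8.** We first construct an $r$-dimensional subspace $W\subset\mathbb R^D$ such that, for all $n$ points,

$$\|\Pi_Wa_p\|^2=O(\log(n/\beta))\;a_p^\top Xa_p.\tag4$$

We then turn $W$ into a flat. Fix $\kappa=1/400$.

**Large eigenvalues.** Let $\hat X$ be the empirical second moment of $C(r+\ln(n/\beta))$ samples, for a large constant $C$. By parts 3 and 2 of Fact 6, with probability at least $1-\beta/2$,

$$\|\hat X-X\|\le\kappa/2\qquad\text{and}\qquad a_p^\top\hat Xa_p\le2a_p^\top Xa_p\ \text{ for all }p .$$

Condition on these samples, and assume that both statements hold. Let $H$ be spanned by the eigenvectors of $\hat X$ with eigenvalue at least $\kappa/2$. Then

$$\|\Pi_Ha_p\|^2\le(4/\kappa)\,a_p^\top Xa_p.\tag5$$

If $\dim H\ge r$, let $W$ be any $r$-dimensional subspace of $H$, and (4) follows.

**Small eigenvalues.** Otherwise put $s=r-\dim H$ and $\Sigma=\Pi_{H^\perp}X\Pi_{H^\perp}$. Then $\|\Sigma\|\le\kappa$. Also $t:=\operatorname{tr}\Sigma\ge s$, because $X\preceq I$. By (5),

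$$a_p^\top\Sigma a_p\le2a_p^\top Xa_p+2\|\Pi_Ha_p\|^2=O(a_p^\top Xa_p).\tag6$$

Project a batch of $s$ fresh samples onto $H^\perp$, and let them be the columns of a matrix $Z$. For each unit $v\in\mathbb R^s$ we have $Zv\sim N(0,\Sigma)$. Apply Fact 6(2) with $u=4s$, using $\|\Sigma\|_F^2\le\kappa t$. It gives $\big|\|Zv\|^2-t\big|\le t/4$, except with probability $2e^{-4s}$.

Take a union bound over a $\frac14$-net of the unit sphere, of size at most $9^s$. With probability at least $\frac12$ we get $\|Z^\top Z-tI\|\le t/2$, and hence $Z^\top Z\succeq\frac s2I$.

Draw $\lceil\log_2(4/\beta)\rceil$ batches, and use the first that satisfies this last condition. One exists except with probability $\beta/4$; if none does, return an arbitrary flat. Let $W$ be the sum of $H$ and the column space of $Z$. Then $\dim W=r$ and

$$\|\Pi_Wa_p\|^2\le\|\Pi_Ha_p\|^2+\tfrac2s\|Z^\top a_p\|^2 .$$

By Fact 6(2), except with probability $\beta/4$, all batches and all points satisfy $\|Z^\top a_p\|^2=O(s+\log(n/\beta))\,a_p^\top\Sigma a_p$. With (5) and (6), this proves (4).

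**From a subspace to a flat.** Let the rows of $[\,U\mid c\,]$, with $U\in\mathbb R^{r\times d}$, be an orthonormal basis of $W$. Then $UU^\top=I-cc^\top$ and $\|Up+c\|=\sqrt2\,\|\Pi_Wa_p\|$.

If $\|c\|^2\le\frac78$, return the $j$-flat $F=\{x:Ux+c=0\}$. The smallest singular value of $U$ is at least $1/\sqrt8$, so $\operatorname{dist}(p,F)\le4\|\Pi_Wa_p\|$.

Otherwise, taking the inner product with $c/\|c\|$ shows that every $p$ in the unit ball has $\|Up+c\|\ge\sqrt{7/8}-\sqrt{1/8}>\frac12$. Return any $j$-flat $F$ through the origin. Then $\operatorname{dist}(p,F)\le1\le4\|\Pi_Wa_p\|$.

In both cases the lemma follows from (4). ◀
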